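\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cball}{\widehat C^{\mathrm{ball}}}
\newcommand{\Cband}{\widehat C^{\mathrm{band}}}
\newcommand{\gap}{\operatorname{gap}}

\title{A Short Rank-based Proof of Conditional Coverage \\ for Flow-based Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction sets for time series are most useful when their coverage holds conditionally on the recent past. Lee, Xu, and Xie bounded the conditional coverage error of their flow-based conformal method. Their proof has two main components: (1) \textbf{Gaussian concentration of the transformed noise}, and (2) \textbf{uniform control of two empirical distribution functions}. We show that neither is needed. Estimation error moves an order statistic by a few ranks and a short distance, and the rank of the true test score is uniform. These two facts give their theorem with its stated constants. For the empirical-quantile set analyzed in their proof, they also improve the sampling term from order $\sqrt{\log T/T}$ to $1/T$, and the exponent of the estimation error from $1/2$ to $2/3$.
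\end{abstract}

\section{Introduction}

Conformal prediction turns a point predictor into a prediction set by thresholding a non-conformity score. Its validity comes from an elementary fact: among exchangeable scores without ties, the test score has a uniform rank~\citep{vovk}. Scores computed from a model fitted to a time series are usually not exchangeable. They may, however, be close to unobserved true scores that are.

\citet{lee} work in this setting with multi-dimensional outcomes. Their method, flow-based conformal prediction (FCP), transports each residual to a Gaussian source space and scores it by its norm. Their main result~\citep[Theorem~4.10]{lee} bounds the conditional coverage error when the true scores are i.i.d.

Bounds of this kind have been proved through empirical cumulative distribution functions (CDFs). \citet{cwz} count the large estimation errors, compare the empirical CDFs of the estimated and true scores uniformly with the population CDF, and convert the comparison into a coverage bound. \citet{xu} refined this argument, using the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and obtaining the exponent $2/3$ for the estimation error. The same route is taken in recent work on kernel scores~\citep{meyer}. The proof in~\citep{lee} adds Gaussian concentration to it and uses seven auxiliary results, numbered A.8--A.14 there.

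A separate line of work perturbs quantiles directly. The closest to our argument is that of \citet[Theorem~5]{barber}, who bound the coverage of an inflated jackknife interval from below. They compare it with an exchangeable oracle and pay for exceptional indices by shifting the rank. \citet{aolaritei} compute the corresponding quantile shift under L\'evy--Prokhorov perturbations. Comparisons of order statistics under uniformly small errors appear for time series in~\citep{halkiewicz,zhai}.

In this work, we reprove the theorem of~\citep{lee} by combining the error count of~\citep{cwz,xu} with the rank shift of~\citep{barber}. Neither device is ours. Our contribution is that together they replace the whole empirical CDF argument by one short lemma. The proof of the theorem needs no concentration inequality and has no exceptional event. We also examine a step in~\citep{lee} where the conditioning is dropped, and show separately what remains true when that step is unavailable.

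\section{Problem Setup}

We keep the model of~\citep{lee}. The outcome $Y_i\in\mathbb R^{d_y}$ is an unknown function $f$ of recent features plus noise $\epsilon_i$. A base predictor $\hat f$ gives the forecast $\hat y_i$ and the residual $\hat\epsilon_i=Y_i-\hat y_i$. The context $Z_i$ collects the features and past residuals used at time $i$. Times $1,\dots,T$ form the training set.

Fix $\alpha\in(0,1)$. The \emph{conditional coverage gap} of a prediction set $\widehat C$ is
\[
\gap(\widehat C)=\left|\PP\big(Y_{T+1}\in\widehat C\mid Z_{T+1}\big)-(1-\alpha)\right|.
\]
For numbers $v_1,\dots,v_T$, we write $v_{(1)}\le\dots\le v_{(T)}$ for the order statistics. We set $v_{(0)}=-\infty$ and $v_{(j)}=+\infty$ for $j>T$. Order statistics never include the test index $T+1$.

\section{Method}

\subsection{Preliminary: Flow-based Scores}

The trained flow is a fixed family of bijections $\psi(\cdot\mid h)$ of $\mathbb R^{d_y}$, and the guidance $h_i$ is a function of $Z_i$. The estimated and true scores are
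\[
\hat e_i=\|\psi^{-1}(\hat\epsilon_i\mid h_i)\|,
\qquad
e_i=\|\psi^{-1}(\epsilon_i\mid h_i)\|.
\]
A candidate outcome $y$ has score $\hat e(y)=\|\psi^{-1}(y-\hat y_{T+1}\mid h_{T+1})\|$, so $\hat e(Y_{T+1})=\hat e_{T+1}$. The source distribution is $\mathcal N(0,\gamma I_{d_y})$. Let $G$ be the CDF of the norm of a source vector. This norm has second moment $\gamma d_y$.

\subsection{Prediction Sets}

Two prediction sets occur in~\citep{lee}, and we treat both.

\paragraph{The ball.} The set that FCP outputs is
\[
\Cball=\{y:\hat e(y)\le r\},\qquad r=G^{-1}(1-\alpha).
\]

\paragraph{The band.} The proof in~\citep{lee} works instead with empirical quantiles. For a fixed $\beta\in[0,\alpha]$, it considers
\[
\Cband=\{y:\hat e_{(k_1)}\le\hat e(y)\le\hat e_{(k_2)}\},
\qquad k_1=\lceil T\beta\rceil,\quad k_2=\lceil T(1-\alpha+\beta)\rceil.
\]

\section{Theory}

We treat marginal coverage first and then conditional coverage. Appendix~\ref{app} contains the proofs.

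\subsection{Marginal Coverage}

The following four assumptions come from~\citep{lee}.

\begin{assumption}[i.i.d.\ true scores]\label{as:iid}
The scores $e_1,\dots,e_{T+1}$ are independent with a common CDF $F$.
\end{assumption}

\begin{assumption}[Lipschitz inverse flow]\label{as:flow}
For every $h$, the map $\psi^{-1}(\cdot\mid h)$ is $L_{\psi^{-1}}$-Lipschitz.
\end{assumption}

\begin{assumption}[Lipschitz CDF]\label{as:cdf}
The function $F$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Estimation quality]\label{as:est}
For a constant $\delta_T\ge0$, almost surely
\[
\frac1T\sum_{i=1}^T\|\hat\epsilon_i-\epsilon_i\|^2\le\delta_T^2,
\qquad \|\hat\epsilon_{T+1}-\epsilon_{T+1}\|\le\delta_T.
\]
\end{assumption}

\begin{remark}
Our $L$ is called $L_{T+1}$ in~\citep{lee}. That paper also takes $\psi$ to be Lipschitz and $F$ to be strictly increasing, which we do not need. Its i.i.d.\ assumption is displayed for $i\le T$, but is introduced and used for $i\le T+1$. The estimation errors may depend on all the scores in any way.
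\end{remark}

Throughout, we write
\[
\rho=L_{\psi^{-1}}\delta_T,\qquad \lambda=L\rho,\qquad g=\lambda+2\lambda^{2/3}.
\]

\begin{lemma}[Perturbed ranks]\label{lem:rank}
Under Assumptions~\ref{as:iid}--\ref{as:est}, for $k=0,\dots,T+1$,
\[
\frac{k}{T+1}-g\;\le\;\PP(\hat e_{T+1}<\hat e_{(k)})\;\le\;\PP(\hat e_{T+1}\le\hat e_{(k)})\;\le\;\frac{k}{T+1}+g.
\]
\end{lemma}

\begin{proposition}[Marginal coverage]\label{prop:marginal}
Under Assumptions~\ref{as:iid}--\ref{as:est},
\[
\left|\PP\big(Y_{T+1}\in\Cband\big)-(1-\alpha)\right|\le\frac{2}{T+1}+2g.
\]
\end{proposition}

\subsection{Conditional Coverage}

The theorem of~\citep{lee} requires the flow to be ``sufficiently accurate'' without defining the phrase. Its proof treats the transformed noise as exactly Gaussian, and the test score as having the same law given the context. We use a weaker, quantitative condition. Put $a=\sqrt{\log(16T)/T}$.

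\begin{assumption}[Flow accuracy]\label{as:acc}
For a constant $\kappa\le a$, almost surely
\[
\sup_u\left|\PP(e_{T+1}\le u\mid Z_{T+1})-G(u)\right|\le\kappa.
\]
\end{assumption}

A flow that reproduces the conditional law of the noise has $\kappa=0$. For $\delta\in(0,1)$, the remaining constants of~\citep{lee} are
\[
M_T=\sqrt\gamma\left(\sqrt{d_y}+\sqrt{2\log(T/\delta)}\right),
\qquad C=\sqrt{M_T\rho+\rho^2}.
\]
A larger version of $C$, with $2M_T$ in place of $M_T$, also appears there. Our result implies the bound for that version too.

\begin{theorem}[Conditional coverage bound under i.i.d.\ scores]\label{thm:main}
Under Assumptions~\ref{as:iid}--\ref{as:est} and~\ref{as:acc}, the following hold almost surely.
\begin{enumerate}
\item[(a)] $\gap(\Cball)\le3\kappa+\lambda$.
\item[(b)] If $Z_{T+1}$ is independent of $(e_1,\dots,e_{T+1})$, then $\gap(\Cband)\le\frac2{T+1}+2g$.
\end{enumerate}
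In both cases, for every $\delta\in(0,1)$, almost surely
\begin{equation}\label{eq:lxx}
\gap(\widehat C)\le12\sqrt{\frac{\log(16T)}{T}}+4\left(L+\frac12\right)(2C+\delta_T).
\end{equation}
\end{theorem}

Inequality~\eqref{eq:lxx} is the conclusion of~\citep[Theorem~4.10]{lee}, where it is asserted with probability $1-\delta$. Part~(a) proves it for the set that FCP outputs. That part uses no independence, so it also applies to stationary mixing scores.

The independence in~(b) is not a listed assumption of~\citep{lee}. It makes explicit the first step of the proof given there, which replaces the conditional coverage probability by the unconditional one. Whenever that step is valid, Proposition~\ref{prop:marginal} gives the bound in~(b). The step can fail if the context contains past residuals. The next result covers that case and is not needed for Theorem~\ref{thm:main}.

\begin{proposition}[The band under an arbitrary context]\label{prop:context}
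Under Assumptions~\ref{as:iid}--\ref{as:est} and~\ref{as:acc}, the band satisfies~\eqref{eq:lxx} with probability at least $1-(16T)^{-17}$. In particular, it does so with probability at least $1-\delta$ whenever $\delta\ge(16T)^{-17}$. Here $e_{T+1}$ need not be independent of the training scores.
\end{proposition}

\begin{remark}[Some restriction is necessary for the band]
With an arbitrary context, the statement for the band cannot hold for every $\delta$. Take $\hat f=f$, the identity flow, i.i.d.\ $\mathcal N(0,\gamma I_{d_y})$ noise, $\beta=0$, and $Z_{T+1}=(\hat\epsilon_1,\dots,\hat\epsilon_T)$. All five assumptions hold with $\kappa=\delta_T=0$, so the right side of~\eqref{eq:lxx} is $12a$ for every $\delta$. The conditional coverage is $G(e_{(k_2)})$. Choose $T$ so large that $p=1-\alpha-12a>0$. With probability $p^T$, we have $G(e_i)<p$ for all $i\le T$, and then~\eqref{eq:lxx} fails. The statement is therefore false for $\delta<p^T$.
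\end{remark}

\section{Conclusion}

We derived the conditional coverage bound of \citet{lee} from one comparison of order statistics and the uniformity of a rank. The resulting bounds involve neither $M_T$ nor $\delta$, which enter only when we recover the original form of the inequality. Like the original, our theorem takes the accuracy of the flow as a hypothesis. Verifying it for a flow trained on a single time series is a separate problem.

\appendix

\section{Proofs}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rank}}]
The reverse triangle inequality gives $|\hat e_i-e_i|\le L_{\psi^{-1}}\|\hat\epsilon_i-\epsilon_i\|$, so
\begin{equation}\label{eq:errors}
\sum_{i=1}^T(\hat e_i-e_i)^2\le T\rho^2,\qquad|\hat e_{T+1}-e_{T+1}|\le\rho.
\end{equation}
Put $\eta=\lambda^{2/3}/L$ and $m=\lfloor T\lambda^{2/3}\rfloor$. Since $(m+1)\eta^2\ge T\rho^2$, at most $m$ training indices have $|\hat e_i-e_i|>\eta$. Among the $k+m$ smallest true scores, at least $k$ therefore move by at most $\eta$. Hence
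\begin{equation}\label{eq:shift}
\hat e_{(k)}\le e_{(k+m)}+\eta,
\end{equation}
and this holds trivially if $k=0$ or $k+m>T$.

The true scores are i.i.d.\ with a continuous CDF, so the rank of $e_{T+1}$ among all $T+1$ of them is uniform. Moreover, given $e_1,\dots,e_T$, the score $e_{T+1}$ falls in an interval of length $s$ with probability at most $Ls$. Thus
\[
\PP(\hat e_{T+1}\le\hat e_{(k)})
\le\PP(e_{T+1}\le e_{(k+m)}+\eta+\rho)
\le\frac{k+m}{T+1}+L(\eta+\rho)
\le\frac{k}{T+1}+g.
\]
We used only~\eqref{eq:errors} and Assumptions~\ref{as:iid} and~\ref{as:cdf}, which still hold after negating all scores. For the negated scores and the index $T+1-k$, the bound reads $\PP(\hat e_{T+1}\ge\hat e_{(k)})\le1-\frac{k}{T+1}+g$. This is the required lower bound.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:marginal}}]
The coverage equals $\PP(\hat e_{T+1}\le\hat e_{(k_2)})-\PP(\hat e_{T+1}<\hat e_{(k_1)})$. Apply Lemma~\ref{lem:rank} to both terms, and use $\big|\frac{\lceil Tp\rceil}{T+1}-p\big|\le\frac1{T+1}$ for $p=1-\alpha+\beta$ and $p=\beta$.
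\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
(a) Let $H$ be the conditional CDF of $e_{T+1}$ given $Z_{T+1}$. Averaging Assumption~\ref{as:acc} gives $|F-G|\le\kappa$, and so $|H-F|\le2\kappa$. By~\eqref{eq:errors}, the conditional coverage lies between $H(r-\rho)$ and $H(r+\rho)$. Both values are within $2\kappa+\lambda$ of $F(r)$, which is within $\kappa$ of $G(r)=1-\alpha$.

(b) Given $Z_{T+1}$, the true scores are still i.i.d.\ with CDF $F$, and~\eqref{eq:errors} still holds. Apply Proposition~\ref{prop:marginal} under the conditional law.

It remains to compare constants. We may assume $a<1/12$, since otherwise the right side of~\eqref{eq:lxx} is at least $1$. The scores are nonnegative and $F$ is continuous, so $F(0)=0$. Since $M_T^2\ge\gamma d_y$, Markov's inequality for the squared norm gives $G(2M_T)\ge3/4$. Hence
\[
2LM_T\ge F(2M_T)\ge\tfrac34-\kappa\ge\tfrac23,
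\qquad\text{and so}\qquad
(LC)^2=LM_T\lambda+\lambda^2\ge\tfrac13\lambda+\lambda^2.
\]
Thus $\lambda\le LC$ and $\lambda\le3(LC)^2$. Multiplying these gives $\lambda^{2/3}\le3^{1/3}LC\le\frac32LC$, and therefore
\begin{equation}\label{eq:g}
g\le4LC.
\end{equation}
Finally, $\kappa\le a$ and $\frac2{T+1}\le T^{-1/2}\le a$. The bounds in (a) and (b) are then both at most $3a+8LC$, which implies~\eqref{eq:lxx}.
\end{proof}

This completes the proof of the main theorem. For the supplementary Proposition~\ref{prop:context}, we replace the uniform rank by a standard binomial estimate. Hoeffding's inequality~\citep{hoeffding} states that $\PP\big(N\le T(v-t)\big)\le\exp(-2Tt^2)$ for $N\sim\mathrm{Binomial}(T,v)$ and $t>0$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:context}}]
Again assume $a<1/12$. Fix $k\in\{0,\dots,T+1\}$, keep $m$ and $\eta$ as above, and put
\[
j=k+m,\qquad v=\frac{j}{T+1}+3a,\qquad B=\{F(e_{(j)})>v\}.
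\]
If $j=0$ or $v\ge1$, then $B$ is empty. Otherwise, on $B$, at most $j-1\le T(v-3a)$ of the independent uniform variables $F(e_1),\dots,F(e_T)$ lie in $[0,v]$. Hence $\PP(B)\le\exp(-18Ta^2)=(16T)^{-18}$. By Markov's inequality, $\PP(B\mid Z_{T+1})\le a/2$ outside an event of probability at most $2(16T)^{-18}/a$.

On the complement of $B$, inequalities~\eqref{eq:errors} and~\eqref{eq:shift} show that $\hat e_{T+1}\le\hat e_{(k)}$ implies $F(e_{T+1})\le v+L(\eta+\rho)$. The latter event has unconditional probability at most $v+L(\eta+\rho)$. It is either trivial or says that $e_{T+1}$ lies in a fixed half-line. Since $|H-F|\le2a$, conditioning on $Z_{T+1}$ changes the probability of any half-line by at most $2a$. Outside the exceptional event, we therefore have
\[
\PP(\hat e_{T+1}\le\hat e_{(k)}\mid Z_{T+1})
\le v+L(\eta+\rho)+2a+\frac a2
\le\frac{k}{T+1}+g+\frac{11a}{2}.
\]
Negating the scores gives the matching lower bound on $\PP(\hat e_{T+1}<\hat e_{(k)}\mid Z_{T+1})$, as in Lemma~\ref{lem:rank}.

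The four bounds for $k_1$ and $k_2$ hold together except with probability at most $8(16T)^{-18}/a\le(16T)^{-17}$. Subtracting as in Proposition~\ref{prop:marginal} and using~\eqref{eq:g}, we obtain
\[
\gap(\Cband)\le\frac2{T+1}+2g+11a\le12a+8LC,
\]
which implies~\eqref{eq:lxx}.
\end{proof}

\end{document}
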